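# The Reliability Function of Large Populations of Channelrhodopsin and Other Intensity-Driven Receptors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a signal transduction receptor says how fast a cell can be addressed, but not how quickly errors disappear at lower rates. We ask for the best error exponent when $N$ independent receptors share one peak-limited input, with no feedback and no bandwidth limit. Each receptor is a fully observed, irreducible, finite-state Markov chain whose sensitive rates are proportional to the input and whose initial law has full support. We show that, as $N\to\infty$, the exponent per receptor converges to the random coding exponent at *every* positive rate per receptor, including those below the critical rate. This extends Wyner's theorem on the peak-limited Poisson channel to a class of channels with input-dependent memory. With a single sensitive transition, the limit reduces to an eigenvalue problem and is exact for every $N$ above a critical rate. For these same receptors, random coding is strictly beaten at sufficiently low rates for every finite $N$, so the population limit cannot be removed. We obtain the exponent explicitly for Channelrhodopsin-2 (ChR2).

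## I. Introduction

A cell senses light or a chemical messenger through receptor proteins, usually present in many copies. Each copy moves at random among a few states, and the stimulus speeds up some of these moves. A receptor that has just responded may be unable to respond again for some time. ChR2, for instance, must close and recover before a second photon can open it [1]. The resulting channel has memory, and the memory depends on what was sent.

Eckford and Thomas [2] formulated a general model of such *intensity-driven* receptors. They showed that the information rate of fast independent, identically distributed (IID) inputs is a flux times a divergence, and that IID inputs achieve capacity when only one transition is sensitive. Two-state receptors were treated singly in [3] and in populations in [4]. Error probabilities of a particular ChR2 signaling scheme are evaluated in [5].

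Below capacity, the best error probability falls exponentially with the duration of the message. Its exponent is the *reliability function*. Even for memoryless channels, the classical bounds generally agree only at zero rate and above a critical rate [6], [7]. A celebrated exception is the Poisson channel, for which Wyner [8] showed that random coding is optimal at all rates. For the exponential timing channel, which has memory, the exponent is known at high rates [9] and at zero rate [10]; see [11] for a recent extension. Photon counters with dead time have been studied through their capacity [12].

The Poisson channel is a receptor that needs no time to recover. We therefore ask: **does Wyner's theorem survive when the receptor has to recover?** To our knowledge, this has not been considered. We find that it can fail for every finite number of receptors, but always holds in the limit of a large population.

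We first give a random coding bound (Theorem 1), and then show that it is asymptotically exact at all positive rates for every receptor in our model (Theorem 2). For a single sensitive transition, we evaluate the bound and show that it is exact at high rates for each $N$ (Theorem 3), but not at the lowest rates (Theorem 4).

Our main converse adapts the straight-line argument of Shannon, Gallager and Berlekamp [7], dividing the population where they divide time. Because of the memory, it needs two codewords that are close during nearly every short interval, whereas the usual Plotkin bound makes them close only on average. We find such a pair using an entire function that Balister *et al.* [13] introduced to bound multicolor Ramsey numbers.

Section II gives the model, Section III the results and the calculation for ChR2, and Section IV their limitations. Three lemmas are proved in the appendix.

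## II. Model

### A. Receptor kinetics

We use the continuous-time model of [2]. A receptor has $k$ states, and its input is a measurable waveform $x(t)\in[\ell,1]$, where $0\le\ell<1$. Its state distribution obeys the master equation with rate matrix $Q(x(t))$.

A transition $i\to j$, $i\ne j$, is either *sensitive*, with rate $q_{ij}x(t)$, or *insensitive*, with rate $q_{ij}$. Let $\mathcal S'\neq\emptyset$ be the set of sensitive transitions, and put
$$a_i=\sum_{j:(i,j)\in\mathcal S'}q_{ij},\qquad a=\max_i a_i .$$
Throughout, $Q(1)$ is irreducible and the initial law $\mu$ gives positive probability to every state. The letter $K$ denotes positive constants that depend only on the receptor, including $\ell$ and $\mu$. Logarithms are natural.

*Example 1 (ChR2).* The states form a cycle $\mathsf C_1\to\mathsf O_2\to\mathsf C_3\to\mathsf C_1$, and current flows only in $\mathsf O_2$. Only the first transition is sensitive. Following [2], we take $\ell=0$ and $(q_{12},q_{23},q_{31})=(5000,50,17)\ \mathrm s^{-1}$. △

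*Example 2 (Poisson channel).* Take two states, with both transitions sensitive and of rate $qx(t)$. The jump times form a Poisson process of that intensity, and $q\ell$ is the dark current. △

### B. Path densities

Let $\mathbb P$ be the law of a trajectory $y$ on $[0,T]$ under the input $x\equiv1$. Integrals over trajectories are taken with respect to $\mathbb P$ or its powers. Let $\tau(y)$ be the set of times of sensitive transitions. For measurable $u,v:[0,T]\to[0,1]$, define
$$w_{u,v}(y)=\prod_{t\in\tau(y)}u(t)\cdot\exp\int_0^T a_{y(t)}\big(1-v(t)\big)\,dt. \tag{1}$$
The output density under input $x$ is $w_x:=w_{x,x}$. For $0<s<1$,
$$w_{u,v}^{\,s}\,w_{u',v'}^{\,1-s}=w_{u^su'^{1-s},\ sv+(1-s)v'}. \tag{2}$$

Let $G(u,v)$ be the matrix with the off-diagonal entries of $Q(u)$ and the diagonal of $Q(v)$. Let $\Phi_{u,v}(t_0,t)$ solve $\partial_t\Phi=\Phi\,G(u(t),v(t))$, with $\Phi=I$ at $t=t_0$. Summing over paths gives
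$$Z(u,v):=\int w_{u,v}=\mu\,\Phi_{u,v}(0,T)\,\mathbf 1. \tag{3}$$
We have $w_{u,v}\le e^{aT}$, and the paths with no sensitive transition show that $Z(u,v)\ge e^{-aT}$.

## III. Reliability of Signal Transduction

We begin by defining the exponent and bounding it from below. We then derive the matching bound for large populations and interpret it. Finally, we specialize to one sensitive transition and work out the case of ChR2.

### A. Communication model

*Input:* One of $M$ equally likely messages selects a waveform on $[0,T]$. There is no feedback.

*Output:* The decoder sees the trajectories $\mathbf y=(y_1,\dots,y_N)$ of $N$ receptors. These are independent given the input, with joint density $w_x^{\otimes N}$. We write $\tau(\mathbf y)$ for their pooled sensitive transition times.

Let $P_e^*(M,T,N)$ be the infimum of the average error probability. The reliability per receptor, at $r>0$ nats per second per receptor, is
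$$\mathcal E_N(r)=\limsup_{T\to\infty}\,-\frac1{NT}\log P_e^*\big(\lceil e^{NrT}\rceil,T,N\big).$$
All our bounds also hold with $\liminf$ in place of $\limsup$.

### B. Random coding

Suppose $X=1$ with probability $p$, the *duty cycle*, and $X=\ell$ otherwise. For $s>0$ and $\rho\ge0$, put
$$\varphi_s(p)=\mathbb EX^s,\qquad \bar x(p)=\mathbb EX,\qquad \alpha=\frac1{1+\rho},\qquad m_\rho(p)=\varphi_\alpha(p)^{1+\rho}.$$
The power mean $m_\rho$ is nonincreasing in $\rho$, with $m_0=\bar x$.

A *profile* is a step function $p:[0,T]\to[0,1]$. Write $Z_\rho(p)=Z(m_\rho(p),\bar x(p))$. With $\|\cdot\|$ the maximum absolute row sum, define
$$E_0(\rho)=\sup_{T,\ p(\cdot)}-\frac1T\log\big\|\Phi_{m_\rho(p),\bar x(p)}(0,T)\big\|,\qquad E_{\rm rc}(r)=\sup_{0\le\rho\le1}\big[E_0(\rho)-\rho r\big]. \tag{4}$$
The function $E_0$ is nondecreasing and takes values in $[0,a]$. Every profile satisfies
$$Z_\rho(p)\ge(\min_i\mu_i)\,e^{-TE_0(\rho)}. \tag{5}$$

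Given a measurable $p(\cdot)$, cut time into slots of length $\Delta$. Draw $X\in\{\ell,1\}$ independently on each slot, with duty cycle equal to the slot average of $p$, and put $\Pi(X)=\prod_{t\in\tau(\mathbf y)}X(t)$. For almost every $\mathbf y$, the set $\tau(\mathbf y)$ consists of finitely many distinct Lebesgue points of $p$. The time integrals in (1) converge in probability by Chebyshev's inequality. Hence, as $\Delta\to0$,
$$\mathbb E\,\Pi(X)^s\to\prod_{t\in\tau(\mathbf y)}\varphi_s(p(t)),\qquad \mathbb E\,w_{X^s,X}^{\otimes N}\to w_{\varphi_s(p),\bar x(p)}^{\otimes N}, \tag{6}$$
boundedly and almost everywhere.

Taking $s=1$ and $\bar x(p)=x$ shows that any codeword $x$ can be replaced by a two-level one, with the same decoder and an arbitrarily small increase in error. As in [8], converses therefore need only treat codewords with values in $\{\ell,1\}$.

**Theorem 1.** *For all $N\ge1$ and $r>0$, $\mathcal E_N(r)\ge E_{\rm rc}(r)$. This exponent is achieved by two-level codes, decoded by choosing the codeword that is high at the largest number of times in $\tau(\mathbf y)$.*

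*Proof.* We use Gallager's method [6]. Draw the codewords independently as above, and let $0<\rho\le1$. If $X$ is sent, an error requires $\Pi(X')\ge\Pi(X)$ for another codeword $X'$. Given $X$ and $\mathbf y$, this has probability at most $\big(M\,\mathbb E\Pi(X')^\alpha/\Pi(X)^\alpha\big)^\rho$. Since $1-\alpha\rho=\alpha$, the average error is at most
$$M^\rho\int\big(\mathbb E\,\Pi(X)^\alpha\big)^\rho\;\mathbb E\,w_{X^\alpha,X}^{\otimes N}.$$
By (6), this tends to $M^\rho Z_\rho(p)^N$. Now repeat any profile in (4) periodically. The matrices are substochastic and the norm is submultiplicative, so the result follows. ∎

### C. The limit of $\mathcal E_N(r)$ as $N\to\infty$

Divide time into *frames* of length 1, and each frame into $n$ equal *windows*. Write $\langle f\rangle_j$ for the average of $f$ over window $j$, and $z_\pm=\max(\pm z,0)$. The following lemmas are proved in the appendix.

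**Lemma 1.** *On a single frame, the following hold entrywise.*

*(a) If $u\ge u'$, then $\Phi_{u,v}\ge e^{-a\int(v-v')_+}\,\Phi_{u',v'}$.*

*(b) Suppose $\int u'\ge\eta>0$, and that $\langle u\rangle_j\ge\langle u'\rangle_j-1/n$ and $|\langle v\rangle_j-\langle v'\rangle_j|\le1/n$ on every window. Then $\Phi_{u,v}\ge(1-K\eta^{1-k}/n)\,\Phi_{u',v'}$.*

**Lemma 2.** *Let $f_{ij}$, for $1\le i\le L$ and $1\le j\le d$, be vectors of norm at most 1 in a real Hilbert space. If $\theta>0$ and $L>1+(2+\cosh\sqrt{6/\theta})^d$, then there are $i\ne i'$ with $\sum_j(f_{ij}\cdot f_{i'j})_-\le\theta d$.*

**Lemma 3.** *Let $T\ge1$, $f=w_{u,v}$ and $g=\beta w_{u',v'}$, where $\beta>0$ and $u,u'$ take values in $\{0\}\cup[c,1]$ with $c>0$. If $\int f^sg^{1-s}\ge z>0$ for all $s\in(0,1)$, then for every integer $N'\ge0$,*
$$\int\min\big(f^{\otimes N'},g^{\otimes N'}\big)\ge\tfrac12\,z^{N'}\exp\big(-K(1+\log\tfrac1c)\sqrt{N'}\,T\big).$$

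Put
$$\epsilon=N^{-1/(6k)},\qquad n=\lceil\epsilon\sqrt N\rceil,\qquad\kappa=(1+3a)\epsilon.$$
We take $N$ larger than a threshold that depends only on the receptor. With $\eta=\epsilon^3$, the factor in Lemma 1(b) is then at least $1-K\epsilon^2\ge e^{-\epsilon}$.

Fix $r>4\kappa$ and a two-level code of rate $r$, with $T$ large. Pad the codewords so that $T$ is an integer.

*Step 1: A common profile.* Write a codeword as $x=\ell+(1-\ell)\chi$, with $\chi\in\{0,1\}$. Give it the profile equal to $\lfloor n\langle\chi\rangle_j\rfloor/n$ on window $j$. There are at most $(n+1)^{nT}\le e^{\kappa NT/2}$ such profiles. One of them, $p$, is therefore shared by a class $\mathcal C$ of messages with
$$|\mathcal C|\ge e^{N(r-\kappa)T},\qquad|\mathcal C|/M\ge e^{-\kappa NT}. \tag{7}$$

Call a frame *dim* if $\int p<\epsilon$ on it. For a set $\mathcal B$ of frames, let $p^{\mathcal B}$ equal zero on $\mathcal B$ and on the dim frames, and equal $p$ elsewhere. Among all $\mathcal B$ with $|\mathcal B|\le\epsilon T$, choose one that minimizes $Z_1(p^{\mathcal B})$. Call the resulting profile $p^*$, and abbreviate $Z_\rho=Z_\rho(p^*)$.

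*Step 2: A confusable pair.* Apply Lemma 2 to the functions $\chi-\langle\chi\rangle_j$ on the windows, with the window average of the product as inner product. Take $d=nT$ and $\theta=\epsilon/n^2$. The least admissible $L$ satisfies
$$\log(2L)\le Kn^2\epsilon^{-1/2}T\le K\epsilon^{3/2}NT\le\kappa NT. \tag{8}$$
Among any $L$ messages of $\mathcal C$, two have codewords $x,x'$ whose window covariances $c_j=\langle\chi\chi'\rangle_j-\langle\chi\rangle_j\langle\chi'\rangle_j$ satisfy $\sum_j(c_j)_-\le\epsilon T/n$. Let $\mathcal B$ be the set of frames containing a window with $c_j<-1/n$. Then $|\mathcal B|\le\epsilon T$.

On windows outside $\mathcal B$, for $0<s<1$,
$$\begin{aligned}\langle x^sx'^{1-s}\rangle_j&=\varphi_s(\langle\chi\rangle_j)\,\varphi_{1-s}(\langle\chi'\rangle_j)+(1-\ell^s)(1-\ell^{1-s})c_j\\&\ge\varphi_s(p)\varphi_{1-s}(p)-1/n\ \ge\ m_1(p)-1/n,\end{aligned}$$
where the last step is the Cauchy–Schwarz inequality. We compare
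$$(u,v)=\big(x^sx'^{1-s},\,sx+(1-s)x'\big)\quad\text{with}\quad(u',v')=\big(m_1(p^{\mathcal B}),\,\bar x(p^{\mathcal B})\big)$$
one frame at a time.

- On a frame of $\mathcal B$, we have $u\ge\ell=u'=v'$. Lemma 1(a) gives a factor $e^{-a}$.
- On a dim frame the same holds, and also $\int(v-\ell)\le\epsilon+1/n\le2\epsilon$. The factor is $e^{-2a\epsilon}$.
- On any other frame, $\int u'\ge\int p^2\ge\epsilon^3$. Lemma 1(b) gives a factor $e^{-\epsilon}$.

Multiplying over frames, and using (2), (3) and the choice of $p^*$, we obtain
$$\int w_x^sw_{x'}^{1-s}\ge e^{-\kappa T}Z_1(p^{\mathcal B})\ge e^{-\kappa T}Z_1\qquad(0<s<1). \tag{9}$$

*Step 3: A common reference output.* For $\rho\in[0,1]$, write $m=m_\rho(p^*)$, $\bar x=\bar x(p^*)$ and $g=w_{m,\bar x}$. For any codeword $x$ of $\mathcal C$, compare
$$(u,v)=\big(x^sm^{1-s},\,sx+(1-s)\bar x\big)\quad\text{with}\quad(u',v')=\big(\varphi_s(p^*)m^{1-s},\,\bar x\big).$$
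The frames that were set to zero in $p^*$ are handled as in Step 2. On the others, $\langle u\rangle_j\ge\langle u'\rangle_j$ and $\int u'\ge\int p^3\ge\epsilon^3$. Therefore
$$\int w_x^sg^{1-s}\ge e^{-\kappa T}Z\big(\varphi_s(p^*)m^{1-s},\bar x\big). \tag{10}$$

Identify a duty cycle $p$ with its law on $\{\ell,1\}$, and let $\nu_\rho$ be that law reweighted in proportion to $x^\alpha$. Set $D(\nu_\rho\|p)=0$ when $p\in\{0,1\}$. Define
$$r_\rho=\frac1{TZ_\rho}\int g(y)\sum_{t\in\tau(y)}D\big(\nu_\rho\,\|\,p^*(t)\big), \tag{11}$$
which is continuous in $\rho$ by dominated convergence.

Wherever $m>0$, the convex function $s\mapsto\log\mathbb E(X/m)^s$ vanishes at $s=\alpha$, and its slope there is $(1+\rho)D(\nu_\rho\|p^*)$. Jensen's inequality under the law $g/Z_\rho$ thus gives, for $0<s\le1$,
$$Z\big(\varphi_s(p^*)m^{1-s},\bar x\big)=\int g\prod_{t\in\tau(y)}\frac{\varphi_s(p^*(t))}{m(t)^s}\ \ge\ Z_\rho\,e^{(s-\alpha)(1+\rho)Tr_\rho}. \tag{12}$$
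At $s=\rho=1$ the left side is 1. Since $Z_1\ge e^{-aT}$, it follows that $r_1\le a$.

Put $\tilde g=e^{(1+\rho)Tr_\rho}g$. Then (10) and (12) yield
$$\int w_x^s\,\tilde g^{1-s}\ge e^{-\kappa T}Z_\rho\,e^{\rho Tr_\rho}\qquad(0<s<1). \tag{13}$$

*Step 4: Dividing the population.* Let $r'=r-4\kappa$. Split the receptors into groups of sizes $N_1$ and $N_2=N-N_1$, subject to
$$N_1r_\rho\le Nr'. \tag{14}$$
Put $\Gamma=\tilde g^{\otimes N_1}$. The nonzero values of $x$ and $m$ are at least $n^{-2}$, and $\sqrt N\log n=o(\kappa N)$. Applying Lemma 3 to (13) and (9) gives
$$\int\min(w_x^{\otimes N_1},\Gamma)\ge\omega:=e^{-2\kappa NT}\big(Z_\rho e^{\rho Tr_\rho}\big)^{N_1},$$
$$\int\min(w_x^{\otimes N_2},w_{x'}^{\otimes N_2})\ge b:=e^{-2\kappa NT}Z_1^{N_2}.$$
The first holds for every message of $\mathcal C$. The second holds for some pair among any $L$ of them.

Fix the output of the first group. For such a pair, the two conditional error probabilities sum to at least $b$. Hence fewer than $L$ messages of $\mathcal C$ have conditional error below $b/2$. It follows that
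$$\sum_{x\in\mathcal C}\Pr(\text{error}\mid x)\ge\frac b2\int\Big[\sum_{x\in\mathcal C}\min(w_x^{\otimes N_1},\Gamma)-L\Gamma\Big]\ge\frac b2\Big[|\mathcal C|\,\omega-L\int\Gamma\Big].$$
Now $\int\Gamma=\omega\,e^{N_1Tr_\rho+2\kappa NT}$, so (7), (8) and (14) give $L\int\Gamma\le|\mathcal C|\omega/2$. The average error of the code therefore satisfies
$$P_e\ge\tfrac14\,e^{-5\kappa NT}\,Z_1^{N_2}\big(Z_\rho e^{\rho Tr_\rho}\big)^{N_1}.$$

It remains to choose $\rho$ and $N_1$.

- If $r_0\le r'$, take $\rho=0$ and $N_1=N$.
- If $r_1\le r'<r_0$, take $\rho$ with $r_\rho=r'$, and $N_1=N$.
- Otherwise $r'<r_1$. Take $\rho=1$ and $N_1=\lfloor Nr'/r_1\rfloor$, so that $N_1r_1\ge Nr'-a$.

In each case (14) holds, and
$$P_e\ge\tfrac14e^{-5\kappa NT-aT}\big(Z_\rho e^{\rho r'T}\big)^N.$$
By (5),
$$\mathcal E_N(r)\le E_{\rm rc}(r')+5\kappa+a/N\le E_{\rm rc}(r)+9\kappa+a/N.$$
Together with Theorem 1, this proves our main result.

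**Theorem 2.** *For every receptor of Section II there is a constant $K$ such that, for all sufficiently large $N$ and all $r\ge KN^{-1/(6k)}$,*
$$E_{\rm rc}(r)\le\mathcal E_N(r)\le E_{\rm rc}(r)+KN^{-1/(6k)}.$$
*In particular, $\lim_{N\to\infty}\mathcal E_N(r)=E_{\rm rc}(r)$ for every $r>0$.*

In Example 2, $N$ receptors are equivalent to one receptor running $N$ times faster, so $\mathcal E_N$ does not depend on $N$. Theorem 2 then recovers Wyner's theorem under a peak constraint, with $E_0(\rho)=q\max_p[\bar x(p)-m_\rho(p)]$.

### D. Physical interpretation

Drive a receptor with the mean input $\bar x$, and imagine that each sensitive transition destroys it with probability $1-m_\rho/\bar x$. Then $Z_\rho$ is its probability of survival, and $E_0(\rho)$ is the fastest decay that a schedule of duty cycles can produce.

For a constant profile, (11) reads
$$r_\rho=J_\rho\,D(\nu_\rho\|p),$$
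where $J_\rho$ is the mean flux through the sensitive transitions, conditioned on survival. At $\rho=0$ and $T\to\infty$, this is the factorization of the information rate in [2, Thm. 2]. That factorization is thus the endpoint of a family that governs decoding errors.

### E. Receptors with a single sensitive transition

Let $\mathcal S'=\{(1,2)\}$ and $q=q_{12}$. For constant $p$, let $-\lambda(\rho,p)$ be the Perron (rightmost) eigenvalue of $G(m_\rho(p),\bar x(p))$. Define
$$E_{\rm sp}(r)=\sup_{\rho\ge0}[E_0(\rho)-\rho r],\qquad r_c=\sup_{\rho>1}\frac{E_0(\rho)-E_0(1)}{\rho-1}.$$
By irreducibility, every state leads to state 1 through insensitive transitions alone.

**Theorem 3.** *Suppose $|\mathcal S'|=1$. Then:*

1. *$E_0(\rho)=\max_{0\le p\le1}\lambda(\rho,p)$, so a constant duty cycle is optimal in (4).*
2. *For all $N\ge1$ and $r>0$, $\mathcal E_N(r)\le E_{\rm sp}(r)$. Hence $\mathcal E_N(r)=E_{\rm rc}(r)$ whenever $r\ge r_c$.*

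*Proof.* Part 1 is trivial for $\rho=0$, so let $\rho>0$. Then $\lambda(\rho,p)$ vanishes at $p=0,1$ and is positive in between. Take a maximizer, with values $\lambda,m,\bar x$ and right eigenvector $h>0$, scaled so that $h_1=1$.

Only the first row of the matrix depends on $p$. The first-order condition for the eigenvalue therefore says that $h_2m_\rho(p)-\bar x(p)$ is stationary at the maximizer. This function is strictly convex, so
$$G(m_\rho(p'),\bar x(p'))\,h\ge-\lambda h\quad\text{for all }p',$$
strictly in the first row at every other $p'$. Consequently $\Phi h\ge e^{-\lambda T}h$ for every profile, and $E_0(\rho)\le\lambda$. The constant profile gives equality. The strict inequality also shows that the maximizer is unique, so $\lambda,m,\bar x,h$ are continuous in $\rho>0$.

Written out, the first-order condition is $h_2m^{1-\alpha}(1-\ell^\alpha)=\alpha(1-\ell)$. Thus $h_2m^{1-\alpha}x^\alpha-\alpha x$ has the same value at both input levels, and that value equals its mean:
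$$h_2\big(x^\alpha m^{1-\alpha}-m\big)=\alpha(x-\bar x),\qquad x\in\{\ell,1\}. \tag{15}$$

For part 2 we let $\rho$ depend on the codeword, as in Augustin's method [14]. Fix $N$, $r$ and a small $\delta>0$, and let $\rho$ range over $[\delta,\rho_+]$, where $\rho_+=3a/r$. Constants in $O(\cdot)$ are uniform in $T$, $\rho$ and the codeword.

Put $g=e^{\lambda T}w_{m,\bar x}$, so that $\int g=O(1)$. For a two-level codeword $x$, put $\Lambda=\alpha\log(w_x/w_{m,\bar x})$ and
$$V=e^{\lambda T}\,w_x^\alpha\,w_{m,\bar x}^{1-\alpha}\;h_{y(T)}/h_{y(0)}.$$
By (15), $G(x^\alpha m^{1-\alpha},\alpha x+(1-\alpha)\bar x)h=-\lambda h$ at all times. Hence $V$ is the density of a Markov chain, with sensitive rate $qh_2x^\alpha m^{1-\alpha}$ and insensitive rates $q_{ij}h_j/h_i$. On its support,
$$\log(V/g)=\Lambda+O(1),\qquad\log(V/w_x)=\lambda T-\rho\Lambda+O(1). \tag{16}$$

From any state, this chain is in state 1 one frame later with probability bounded below. It therefore forgets its past geometrically. The increments of $\Lambda$ over frames have bounded conditional second moments, so their covariances decay geometrically and $\operatorname{Var}_V\Lambda=O(T)$.

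Let $i(\rho)=\mathbb E_V\Lambda/T$, which is continuous in $\rho$. Nonnegativity of divergence in (16) gives
$$-O(1/T)\le i(\rho)\le a/\rho+O(1/T).$$
In particular, $i(\rho_+)<r-2\delta$ for large $T$. Choose $\rho=\delta$ if $i(\delta)\le r-2\delta$, and otherwise choose $\rho$ with $i(\rho)=r-2\delta$. In both cases,
$$i(\rho)\le r-2\delta,\qquad\lambda-\rho\, i(\rho)\le E_{\rm sp}(r)+(r+2\rho_+)\delta+O(1/T). \tag{17}$$

Cover $[\delta,\rho_+]$ by finitely many short intervals. On each, $g$ is dominated by $e^{T\max\lambda}w_{\max m,\min\bar x}$. By continuity of the Perron eigenvalue, this has integral $O(e^{\delta T/2})$ if the intervals are short enough. Summing the $N$-fold products gives one function $\Gamma$ that dominates every $g^{\otimes N}$, with $\int\Gamma=O(e^{\delta NT/2})$.

At least half of the messages have a decoding set $\mathcal D$ with $\int_{\mathcal D}\Gamma\le2M^{-1}\int\Gamma$. For such a message, let $\mathcal A$ be the event
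$$\Big|\sum_j\Lambda(y_j)-NTi(\rho)\Big|\le\delta NT.$$
Under $V^{\otimes N}$, the probability of $\mathcal A$ tends to 1. By (16) and (17), that of $\mathcal A\cap\mathcal D$ is $O(e^{-\delta NT/2})$. Changing measure on $\mathcal A\setminus\mathcal D$ by (16), the message has error probability at least
$$\exp\big(-NT[\lambda-\rho\, i(\rho)+\rho_+\delta]-O(1)\big).$$
Use (17), and let $T\to\infty$ and then $\delta\to0$. Finally, for $r\ge r_c$ no $\rho>1$ improves on $\rho=1$, so $E_{\rm sp}(r)=E_{\rm rc}(r)$. ∎

One might expect the equality to extend to all rates, as it does for the Poisson channel. For these receptors it never does.

**Theorem 4.** *Suppose $|\mathcal S'|=1$. There is $\gamma>0$, depending only on the receptor, such that for all $N\ge1$ and $0<r<\gamma/N$,*
$$\mathcal E_N(r)\ge E_0(1)+\gamma-r>E_{\rm rc}(r).$$
*In particular, the limits $r\to0$ and $N\to\infty$ do not commute.*

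*Proof.* Take the optimal $p,\lambda,m,\bar x,h$ for $\rho=1$. Draw independent codewords $X,X'$ with duty cycle $p$, but now keep the slot length $\Delta$ fixed.

On a slot with values $x,x'$, let $A=G(\sqrt{xx'},\frac{x+x'}2)+\lambda I$. With $e_1$ the first coordinate vector,
$$Ah=\xi e_1,\qquad\xi=q\Big[h_2(\sqrt{xx'}-m)-\Big(\frac{x+x'}2-\bar x\Big)\Big].$$
By (15), $\mathbb E[\xi\mid x]=\mathbb E[\xi\mid x']=0$. The column $Ae_1$ is affine in $x+x'$, so $\mathbb E[\xi Ae_1]=0$. Also $\mathbb E\xi^2>0$, because
$$\xi(1,1)+\xi(\ell,\ell)-2\xi(1,\ell)=qh_2(1-\sqrt\ell)^2.$$

Let $\Phi=\Phi_{\sqrt{XX'},(X+X')/2}$. At the start $t$ of a slot, let $\pi=\mu\Phi(0,t)/(\mu\Phi(0,t)h)$. During that slot, $e^{\lambda t}\mu\Phi(0,t)h$ is multiplied by
$$Y=\pi e^{\Delta A}h=1+\Delta\pi_1\xi+\tfrac12\Delta^2\xi\,\pi Ae_1+O(\Delta^3).$$
Conditionally on the earlier slots, and uniformly in $\pi$,
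$$\mathbb E\sqrt Y=1-\tfrac18\Delta^2\pi_1^2\,\mathbb E\xi^2+O(\Delta^3).$$
For $t\ge1$ we have $\pi_1\ge1/K$. Indeed, $\Phi(t-1,t)$ is substochastic, and the insensitive paths to state 1 bound its first column from below.

Fix $\Delta$ small. The Bhattacharyya coefficient $B=\int\sqrt{w_Xw_{X'}}=\mu\Phi(0,T)\mathbf 1$ then satisfies $\mathbb E\sqrt{e^{\lambda T}B}\le Ke^{-2\gamma T}$ for some $\gamma>0$. Hence
$$\Pr\big(B>e^{-(\lambda+\gamma)T}\big)\le Ke^{-3\gamma T/2}.$$

Draw $2M$ codewords, where $M=\lceil e^{NrT}\rceil$ and $Nr<\gamma$. For large $T$, the expected number of pairs exceeding this threshold is less than $M$. In some realization, deleting one word from each such pair leaves at least $M$ words. On $M$ of these, maximum likelihood decoding has error at most $Me^{-N(\lambda+\gamma)T}$, by the union and Bhattacharyya bounds. This proves the first inequality. The second holds because $r<\gamma$ and $E_{\rm rc}(r)\le E_0(1)=\lambda$. ∎

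### F. Example

*Example 3 (ChR2).* Here $m_\rho(p)=p^{1+\rho}$. The eigenvector equations and the first-order condition give
$$h_2=\frac{q_{23}q_{31}}{(q_{23}-\lambda)(q_{31}-\lambda)},\qquad(1+\rho)p^\rho h_2=1,\qquad p=\frac{(1+\rho)\lambda}{\rho\,q_{12}}.$$
Thus $\lambda=E_0(\rho)$ is the unique root in $(0,q_{31})$ of
$$\Big(1-\frac\lambda{q_{23}}\Big)\Big(1-\frac\lambda{q_{31}}\Big)=(1+\rho)\Big(\frac{(1+\rho)\lambda}{\rho\,q_{12}}\Big)^{\rho}. \tag{18}$$
Implicit differentiation gives
$$E_0'(\rho)=\Big(\frac\rho\lambda+\frac1{q_{23}-\lambda}+\frac1{q_{31}-\lambda}\Big)^{-1}\log\frac1p. \tag{19}$$
This is the flux around a slowed photocycle, times the divergence $\log(1/p)$.

To see that $E_0$ is concave, put $z_0=\rho$, $z_1=\lambda/(q_{23}-\lambda)$, $z_2=\lambda/(q_{31}-\lambda)$ and $\sigma=\rho E_0'/\lambda$. Equations (18) and (19) give $\sigma=\sum_i\log(1+z_i)/\sum_iz_i\le1$, and
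$$\Big(\frac{\rho}{\lambda}\sum_i z_i\Big)E_0''=(1-\sigma)^2-\frac\rho{1+\rho}-\frac{\sigma^2(z_1^2+z_2^2)}\rho.$$
Since $\log(1+z)\ge2z/(2+z)$, we have $\sigma\max_iz_i\ge2(1-\sigma)$. If the maximum is $z_0$, then $(1-\sigma)^2\le\rho^2/(2+\rho)^2<\rho/(1+\rho)$. Otherwise the right side is at most $(1-\sigma)^2(1-4/\rho)-\rho/(1+\rho)<0$. In both cases $E_0''<0$, and so $r_c=E_0'(1)$.

At $\rho=1$, equation (18) becomes $\lambda^2-67.68\lambda+850=0$. This gives $E_0(1)\approx16.66\ \mathrm s^{-1}$ and $r_c\approx1.65$ nats/s.

As $\rho\to0$, (19) tends to the capacity $C=W(q_{12}t_0/e)/t_0$, where $t_0=1/q_{23}+1/q_{31}$ and $W$ is Lambert's function. Its value is 46.6 nats/s, or 67.3 bits/s, close to the numerical estimate of 66 bits/s in [2].

For every $N$, the reliability on $[r_c,C)$ is therefore the curve $(r,\mathcal E_N)=(E_0',\,E_0-\rho E_0')$, for $0<\rho\le1$. This covers more than 96% of the rates below capacity.

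| $\rho$ | duty cycle $p$ | $r$ (nats/s) | $\mathcal E_N(r)$ (s$^{-1}$) |
|---|---|---|---|
| $\to0$ | 0.0093 | 46.6 | 0 |
| 1/2 | 0.0083 | 12.8 | 7.4 |
| 1 | 0.0067 | 1.65 | 15.0 |

For $0<r<r_c$, Theorem 2 supplies the rest of the curve:
$$\lim_{N\to\infty}\mathcal E_N(r)=E_0(1)-r\approx16.66-r.$$
Since $E_0<q_{31}$, Theorem 3 also gives $\mathcal E_N(r)\le17-r$ on this range, for every $N$. △

## IV. Discussion

In a large population of intensity-driven receptors, random on-off signaling is asymptotically optimal at every positive rate per receptor. The decoder only counts coincidences between each codeword and the sensitive transitions. It needs neither the rate constants nor the identity of the receptor that responded. Theorems 1–3 therefore remain true for any coarser output from which $\tau(\mathbf y)$ can be recovered. For ChR2, the noiseless total current is such an output, since its upward steps are exactly the sensitive transitions.

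The results have several limitations. When sensitive transitions are hidden, as in the current through an acetylcholine receptor, only our upper bounds apply. The proof of Theorem 4 uses the full trajectories.

With several sensitive transitions, as in the acetylcholine and calmodulin models of [2], Theorem 2 reduces the coding problem to the deterministic control problem (4). We have not solved that problem for those receptors. Nor have we determined $\mathcal E_N$ below the critical rate for finite $N$, or tried to optimize the power $1/(6k)$.

Finally, Theorem 1 uses arbitrarily fast switching, which is a better idealization for light than for a diffusing ligand. The codes of Theorem 4, by contrast, owe their advantage to holding the input for a positive time. The best exponent as $r\to0$, and the waveforms that achieve it, remain to be found.

## Appendix

*Proof of Lemma 1.* Part (a) follows by comparing the weights (1) path by path, with the endpoints fixed.

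For (b), part (a) lets us scale $u$ down on each window until $|\langle u\rangle_j-\langle u'\rangle_j|\le1/n$. Write $G,\Phi$ and $G',\Phi'$ for the two systems. The primitive $\int_0^t(G-G')$ then has norm at most $K/n$ on $[0,1]$. In the identity
$$\Phi(0,1)-\Phi'(0,1)=\int_0^1\Phi(0,t)\,(G-G')(t)\,\Phi'(t,1)\,dt,$$
the outer factors are bounded and Lipschitz. Integration by parts gives $\|\Phi(0,1)-\Phi'(0,1)\|\le K/n$.

It remains to show that each entry of $\Phi'(0,1)$ is at least $\eta^{k-1}/K$. Cut the frame into $k$ consecutive intervals, each carrying at least $\eta/k$ of $\int u'$. Each has length at least $\eta/k$, since $u'\le1$. Any two states are joined by a path of at most $k-1$ transitions. Place its $j$th transition in the $j$th interval. Each transition contributes a factor of at least $\eta/K$, and the diagonal terms together contribute at least $1/K$. ∎

*Proof of Lemma 2.* We use the function from [13, Sec. 3],
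$$F(z)=\sum_{j=1}^dz_j\prod_{l\ne j}\psi(z_l),\qquad\psi(z)=2+\cosh\sqrt z=2+\sum_{i\ge0}\frac{z^i}{(2i)!}.$$
Its Taylor coefficients are nonnegative. Let $F_{ii'}$ be its value at $z_j=6(f_{ij}\cdot f_{i'j})/\theta$. By the Schur product theorem, the matrix $(F_{ii'})$ is positive semidefinite.

For $z\le0$ we have $1\le\psi(z)\le3$. For $z\ge0$ we have $\psi(z)\ge3+z/2+z^2/24\ge z$. Hence $\psi(z)\ge1$ and $z/\psi(z)\le1-z_-/3$ for all real $z$.

Suppose the conclusion fails. Then each pair $i\ne i'$ has $\sum_jz_j/\psi(z_j)\le-d$, and so $F_{ii'}\le-d$. Also $F_{ii}\le d\,\psi(6/\theta)^d$. Summing all entries gives
$$0\le Ld\,\psi(6/\theta)^d-L(L-1)d,$$
which contradicts the hypothesis on $L$. ∎

*Proof of Lemma 3.* We follow the tilting argument of [7]. On $\{fg>0\}$, put $\Lambda=\log(f/g)$ and $H(s)=\int_{\{fg>0\}}f^sg^{1-s}$. Let $s$ minimize $H$ on $[0,1]$, so that $H(s)\ge z$. Let $V$ be the probability density $f^sg^{1-s}/H(s)$ on this set.

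The bounds following (3) give $V\le e^{2aT}$. Under $\mathbb P$, the count $|\tau|$ is stochastically dominated by a Poisson variable of mean $aT$. Hence $\mathbb E_Ve^{|\tau|}\le e^{4aT}$, and $\mathbb E_V|\tau|^2\le KT^2$. Since
$$|\Lambda+\log\beta|\le aT+|\tau|\log(1/c),$$
the standard deviation of $\Lambda$ under $V$ is at most $\sigma:=K(1+\log\frac1c)T$.

Let $S=\sum_{j\le N'}\Lambda(y_j)$ and $\zeta(S)=\min((1-s)S,-sS)$. Then
$$\int\min(f^{\otimes N'},g^{\otimes N'})=H(s)^{N'}\,\mathbb E_{V^{\otimes N'}}e^{\zeta(S)}.$$
By minimality, $\mathbb ES=0$ if $0<s<1$, while $\mathbb ES\ge0$ if $s=0$ and $\mathbb ES\le0$ if $s=1$. In every case $\zeta(\mathbb ES)=0$. Since $\zeta$ is 1-Lipschitz, Chebyshev's inequality gives $\zeta(S)\ge-\sigma\sqrt{2N'}$ with probability at least $1/2$. ∎
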